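\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{algorithm, algorithmic}
\usepackage{amsthm,amssymb,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\z{\mathbf{z}}
\def\Dact{\mathcal{D}_{\mathrm{act}}}

\title{\LARGE \bf
A Short Convergence Proof for Fully Distributed Primal--Dual Dynamics
for GNEPs Without Multiplier Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Nash Equilibrium Problems (GNEPs) with shared linear inequalities can be solved by primal--dual dynamics in which all multipliers stay private. Yin proved convergence for strongly monotone quadratic games, under an active-constraint condition, by constructing an input-to-state Lyapunov function. We give a short proof that uses only Euclidean distance and the compactness of a ball. The same argument removes the active-constraint condition and allows non-quadratic costs.
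\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Generalized Nash Equilibrium Problems (GNEPs) describe agents that minimize their own costs while drawing on common resources, such as the capacity of a road or a power line. Distributed solvers usually make the agents agree on one multiplier for each resource. Yin~\cite{yin} studies dynamics without this agreement. The differences between the agents' multipliers converge, so they act on the standard primal--dual flow as a constant shift plus a vanishing input. The main result, \cite[Theorem~1]{yin}, gives convergence to a Generalized Nash Equilibrium (GNE) when the shifted flow has an equilibrium at which all constraints are active.

We prove this theorem from a geometric observation. In one unit of time, the shifted flow carries each ball around its equilibrium into a strictly smaller ball. The flow is also nonexpansive, so every point outside the ball, however far away, gains at least the same margin. A vanishing input is eventually too small to cancel that margin. The observation does not depend on which constraints are active, so it also settles the question left open in \cite[Remark~1]{yin}.

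\subsection{Literature Review}
GNEPs are surveyed in \cite{facchinei_kanzow}, and methods based on multiplier consensus include \cite{yi_pavel, bianchi}. Dynamics without consensus are analyzed in \cite{yin_hong_elia} for shared equalities and in \cite{yin_thesis, yin} for shared inequalities. The proof in \cite{yin} passes through an exponential input-to-state stability (ISS) estimate. It adds a weighted primal--dual cross term to the squared distance, imposes three smallness conditions on the weight, and absorbs the indefinite terms by three applications of Young's inequality. We need none of these steps, and we use no invariance principle or general stability theorem in their place.

The ingredients of our proof have earlier sources. Lemma~\ref{lem:step}(i) is the standard comparison estimate for monotone evolution equations \cite{brezis}; see \cite{holding} for projected saddle flows. Lemma~\ref{lem:step}(ii) is the computation behind the LaSalle arguments of \cite{cherukuri} and \cite[Lemma~2]{yin}. Comparing a distant point with the nearest point of a small ball is how local stability is made global for unforced nonexpansive systems in \cite[Lemma~8.1]{cisneros}, following \cite{lovisari}. Sontag~\cite{sontag} compares forced and unforced solutions over windows of fixed length, for locally Lipschitz systems whose trajectory is already known to keep returning to a compact set. Related results on inexact iteration of nonexpansive maps appear in \cite{reich}. Our contribution is to combine these ideas into a direct proof for the game dynamics. The only outside result used for Theorem~\ref{thm:main} is the existence and uniqueness of trajectories, which \cite{yin} uses as well.

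%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\subsection{Notation}
Norms are Euclidean, and vector inequalities are read entry by entry. For $a\in\R$ and $s\ge0$, put $[a]^+_s=a$ if $s>0$, and $[a]^+_0=\max\{a,0\}$. The bracket acts entrywise on vectors. For $s,s'\ge0$ we have $(s-s')[a]^+_s\le(s-s')a$: this is an equality if $s>0$, and otherwise $s-s'\le0$ and $[a]^+_s\ge a$. Adding the same inequality with primed and unprimed letters exchanged gives
\begin{equation}\label{eq:scalar}
(s-s')\big([a]^+_s-[a']^+_{s'}\big)\le(s-s')(a-a').
\end{equation}

\subsection{Problem Formulation}
There are $N$ agents, with joint decision $\z=(z_1,\dots,z_N)\in\R^n$ and shared constraints
\begin{equation*}
g(\z):=A\z-\mathbf{b}\le\mathbf{0},\qquad A\in\R^{p\times n}.
\end{equation*}
Write $g^i$ for the $i$-th entry of $g$, and $g_v$ for the vector of entries sensed by agent $v$. As is implicit in the stacked dynamics of \cite{yin}, these include every entry that depends on $z_v$. Given the other decisions $\z_{-v}$, agent $v$ solves
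\begin{equation*}
\min_{z_v}\ f_v(z_v,\z_{-v})\quad\text{subject to}\quad g_v(z_v,\z_{-v})\le\mathbf{0}.
\end{equation*}
Each $f_v$ is differentiable in $z_v$, and the pseudo-gradient $\nabla F$ has blocks $\nabla_{z_v}f_v$. Two assumptions hold throughout.

\begin{assumption}\label{ass:mono}
$\nabla F$ is Lipschitz, and there is a $\delta>0$ such that, for all $\z,\z'$,
\begin{equation*}
(\z-\z')^\top\big(\nabla F(\z)-\nabla F(\z')\big)\ge\delta\|\z-\z'\|^2.
\end{equation*}
\end{assumption}

\begin{assumption}\label{ass:rank}
$\operatorname{rank}(A)=p$, that is, $A^\top$ is injective.
\end{assumption}

Both hold under the hypotheses of \cite{yin}, where the costs are quadratic and $\nabla F(\z)=F\z+\mathbf{r}$.

\subsection{Generalized Nash Equilibrium and KKT Conditions}
\begin{definition}[GNE]
A feasible $\z^\star$ is a GNE if each $z_v^\star$ solves the problem of agent $v$ given $\z^\star_{-v}$.
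\end{definition}

Let $L_v(\z,\lambda_v):=f_v(\z)+\lambda_v^\top g_v(\z)$. The KKT conditions ask that, for every $v$,
\begin{equation}\label{eq:kkt}
\nabla_{z_v}L_v(\z^\star,\lambda_v^\star)=\mathbf{0},\qquad
\mathbf{0}\le\lambda_v^\star\perp g_v(\z^\star)\le\mathbf{0}.
\end{equation}
They imply that $\z^\star$ is a GNE. Indeed, $L_v$ is convex in $z_v$ by Assumption~\ref{ass:mono}, so every feasible deviation $\z=(z_v,\z^\star_{-v})$ has
$f_v(\z)\ge L_v(\z,\lambda_v^\star)\ge L_v(\z^\star,\lambda_v^\star)=f_v(\z^\star)$.

\subsection{Projected Dynamical System}
Trajectories are locally absolutely continuous, keep their multipliers nonnegative, and satisfy their equations for almost every $t$. We use the following case of the existence theorem for projected dynamical systems.

\begin{proposition}[{\cite[Theorem~2.5]{nagurney}}]\label{prop:exist}
If $(H_1,H_2):\R^n\times\R^q\to\R^n\times\R^q$ is Lipschitz, then the system
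$\dot\z=H_1(\z,\lambda)$, $\dot\lambda=[H_2(\z,\lambda)]^+_\lambda$
has exactly one trajectory on $[0,\infty)$ from each point of $\R^n\times\R^q_{\ge0}$.
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Fully Distributed Algorithm}
In Algorithm~\ref{alg:main}, agent $v$ keeps its own multiplier $\lambda_v^i$ for each constraint $i$ that it senses. Proposition~\ref{prop:exist} makes the dynamics well defined.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE Choose any $z_v(0)$ and any $\lambda_v(0)\ge\mathbf{0}$.
\STATE $\dot z_v=-\nabla_{z_v}L_v(\z,\lambda_v)$, \quad $\dot\lambda_v=[g_v(\z)]^+_{\lambda_v}$.
\end{algorithmic}
\caption{Yin's dynamics for agent $v$ \cite{yin}}
\label{alg:main}
\end{algorithm}

\subsection{Convergence of the Difference Vector}
Following \cite{yin}, let $\lambda^i$ be an initially smallest copy of the $i$-th multiplier, and put $\Delta_v^i:=\lambda_v^i-\lambda^i$. Stack the $\lambda^i$ into $\lambda\in\R^p$ and the $\Delta_v^i$, agent by agent, into $\Delta$. Let $D$ be block diagonal, with constant blocks $(\partial g_v/\partial z_v)^\top$. Algorithm~\ref{alg:main} becomes
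\begin{equation}\label{eq:whole}
\begin{split}
\dot\z&=-\nabla F(\z)-A^\top\lambda-D\Delta,\\
\dot\lambda&=[g(\z)]^+_\lambda,\\
\dot\Delta_v^i&=[g^i(\z)]^+_{\lambda^i+\Delta_v^i}-[g^i(\z)]^+_{\lambda^i}.
\end{split}
\end{equation}
We allow any initial condition with $\lambda(0)\ge\mathbf{0}$ and $\Delta(0)\ge\mathbf{0}$. The first lemma is \cite[Lemma~3]{yin}, which we prove for completeness.

\begin{lemma}\label{lem:delta}
Along every trajectory of \eqref{eq:whole}, $\Delta(t)$ has a limit $\bar\Delta\ge\mathbf{0}$.
\end{lemma}
\begin{proof}
Taking $a=a'=g^i(\z)$ in \eqref{eq:scalar} gives $\Delta_v^i\dot\Delta_v^i\le0$, so $|\Delta_v^i|$ is nonincreasing. In particular $\Delta_v^i$ stays at zero if it gets there. It is therefore nonnegative and nonincreasing.
\end{proof}

\subsection{Convergence to Active KKT Points}
Fix a trajectory of \eqref{eq:whole}, and set
\begin{equation*}
G(\z):=\nabla F(\z)+D\bar\Delta,\qquad w(t):=D(\Delta(t)-\bar\Delta).
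\end{equation*}
Then $w(t)\to\mathbf{0}$, and $x=(\z,\lambda)$ moves in the closed convex set $K:=\R^n\times\R^p_{\ge0}$ according to
\begin{equation}\label{eq:forced}
\dot\z=-G(\z)-A^\top\lambda-w,\qquad\dot\lambda=[g(\z)]^+_\lambda.
\end{equation}
We call \eqref{eq:forced} with $w\equiv\mathbf{0}$ the \emph{unforced system}. Its equilibria are the points $x^\star=(\z^\star,\lambda^\star)$ with
\begin{equation}\label{eq:equil}
G(\z^\star)+A^\top\lambda^\star=\mathbf{0},\qquad
\mathbf{0}\le\lambda^\star\perp g(\z^\star)\le\mathbf{0}.
\end{equation}

\begin{definition}[Admissible shifts \cite{yin}]
We write $\bar\Delta\in\Dact$ if \eqref{eq:equil} has a solution with $g(\z^\star)=\mathbf{0}$, and denote such a solution by $(\z(\bar\Delta),\lambda(\bar\Delta))$.
\end{definition}

For $y\in K$, let $T(y)$ be the position at time $1$ of the unforced trajectory that starts at $y$.

\begin{lemma}\label{lem:step}
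\emph{(i)} The map $T$ is nonexpansive, and for all $y\in K$ and $t\ge0$,
\begin{equation*}
\|x(t+1)-T(y)\|\le\|x(t)-y\|+\int_t^{t+1}\|w(s)\|\,ds.
\end{equation*}
\emph{(ii)} If $x^\star$ solves \eqref{eq:equil}, then $\|T(y)-x^\star\|<\|y-x^\star\|$ for all $y\in K\setminus\{x^\star\}$.
\end{lemma}
\begin{proof}
Let $x_1=(\z_1,\lambda_{(1)})$ solve \eqref{eq:forced} with any continuous input $w$, and let $x_2=(\z_2,\lambda_{(2)})$ be unforced. Apply \eqref{eq:scalar} to the multipliers and Assumption~\ref{ass:mono} to $G$. The two terms containing $A$ cancel, which leaves
\begin{equation}\label{eq:key}
\frac12\frac{d}{dt}\|x_1-x_2\|^2\le-\delta\|\z_1-\z_2\|^2+\|w\|\,\|x_1-x_2\|.
\end{equation}
Hence $\frac{d}{dt}\|x_1-x_2\|\le\|w\|$ almost everywhere (where the norm vanishes, its derivative is zero if it exists). Integration over a unit interval, with zero input and with the actual input, gives the two claims in (i).

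For (ii), take $w\equiv\mathbf{0}$, $x_1(0)=y$ and $x_2\equiv x^\star$. By \eqref{eq:key}, the distance drops strictly unless $\z_1\equiv\z^\star$ on $[0,1]$. In that case \eqref{eq:forced} gives $A^\top\lambda_{(1)}\equiv-G(\z^\star)=A^\top\lambda^\star$, so $y=x^\star$ by Assumption~\ref{ass:rank}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem~1]{yin}}]\label{thm:main}
Consider any trajectory of \eqref{eq:whole} whose limit $\bar\Delta$ lies in $\Dact$. Then
\begin{equation*}
(\z(t),\lambda(t))\to(\z(\bar\Delta),\lambda(\bar\Delta)),
\end{equation*}
and $\z(\bar\Delta)$ is a GNE with multipliers $\lambda^i(\bar\Delta)+\bar\Delta_v^i$.
\end{theorem}
\begin{proof}
Let $x^\star=(\z^\star,\lambda^\star):=(\z(\bar\Delta),\lambda(\bar\Delta))$ and fix $\varepsilon>0$. The set $B:=\{y\in K:\|y-x^\star\|\le\varepsilon\}$ is compact, and $T$ is continuous and fixes $x^\star$. So Lemma~\ref{lem:step}(ii) gives an $\eta>0$ with
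\begin{equation*}
\|T(y)-x^\star\|\le\varepsilon-2\eta\qquad\text{for all }y\in B.
\end{equation*}
Choose $t_0$ such that $\|w(t)\|\le\eta$ for $t\ge t_0$, and put
\begin{equation*}
d(t):=\max\{\|x(t)-x^\star\|-\varepsilon,\,0\}.
\end{equation*}
The segment from $x(t)$ to $x^\star$ lies in $K$, so it contains a point $y\in B$ with $\|x(t)-y\|=d(t)$. For $t\ge t_0$, Lemma~\ref{lem:step}(i) yields
\begin{equation*}
\begin{split}
\|x(t+1)-x^\star\|&\le\|x(t+1)-T(y)\|+\|T(y)-x^\star\|\\
&\le(d(t)+\eta)+(\varepsilon-2\eta).
\end{split}
\end{equation*}
Thus $d(t+1)\le\max\{d(t)-\eta,\,0\}$. Since $d$ is bounded on $[t_0,t_0+1]$, we get $d(t)=0$ for all large $t$. As $\varepsilon$ was arbitrary, $x(t)\to x^\star$.

Finally, put $\lambda_v^{\star i}:=\lambda^{\star i}+\bar\Delta_v^i\ge0$. The $v$-th block of the equation in \eqref{eq:equil} reads $\nabla_{z_v}L_v(\z^\star,\lambda_v^\star)=\mathbf{0}$. The rest of \eqref{eq:kkt} holds because $g(\z^\star)=\mathbf{0}$. Hence $\z^\star$ is a GNE.
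\end{proof}

\subsection{Convergence Without the Active-Constraint Condition}
The proof above used $g(\z^\star)=\mathbf{0}$ only in the final check of \eqref{eq:kkt}. A few more lines therefore remove the hypothesis $\bar\Delta\in\Dact$, along with the assumption in \cite{yin} that $\Dact$ is nonempty.

\begin{theorem}\label{thm:all}
Every trajectory of \eqref{eq:whole} converges, and the limit of $\z(t)$ is a GNE.
\end{theorem}
\begin{proof}
If $G$ is continuous and strongly monotone on a nonempty closed convex set $\Omega$, then some $\z^\star\in\Omega$ satisfies $G(\z^\star)^\top(\z-\z^\star)\ge0$ for all $\z\in\Omega$ \cite[Theorem~2.3.3]{facchinei_pang}. Apply this to $\Omega=\{\z:A\z\le\mathbf{b}\}$, which is nonempty because $A$ is onto. Linear programming duality then supplies a $\lambda^\star$ satisfying \eqref{eq:equil}.

The convergence argument of Theorem~\ref{thm:main} applies unchanged to $x^\star=(\z^\star,\lambda^\star)$. Hence $\z(t)\to\z^\star$ and $\lambda_v^i(t)\to\lambda_v^{\star i}:=\lambda^{\star i}+\bar\Delta_v^i\ge0$. Stationarity and feasibility in \eqref{eq:kkt} follow from \eqref{eq:equil}. For complementarity, suppose that $\lambda_v^{\star i}>0$. Then $\dot\lambda_v^i=g^i(\z(t))$ for large $t$, and this tends to $g^i(\z^\star)$. Since $\lambda_v^i(t)$ converges, $g^i(\z^\star)=0$.
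\end{proof}

\begin{remark}
The margin $\eta$ comes from compactness, so the argument provides no explicit rate, and \cite[Theorem~1]{yin} asserts none. The exponential ISS estimate of \cite[Lemma~5]{yin} is a separate quantitative statement, which we neither use nor reprove.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
Yin's convergence theorem follows from the distance inequality \eqref{eq:key} and the compactness of a ball. The same argument shows that Algorithm~\ref{alg:main} converges to a GNE from every initial condition, whichever constraints are active in the limit, provided that the pseudo-gradient is Lipschitz and strongly monotone and $A$ has full row rank. Rank-deficient and nonlinear shared constraints are not treated here.

\end{document}
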